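# The Iteration–Transmission Trade-Off of High-Dimensional Stochastic Nonconvex Optimization on Every Strongly Connected Digraph, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**SUMMARY** We study how many transmissions $n$ agents on a known, strongly connected directed graph need to find an $\varepsilon$-stationary point within a given number of iterations. The local costs are smooth and nonconvex, and the stochastic gradients have bounded variance. For small $\varepsilon$ and high dimension, we determine this trade-off on every such graph, up to powers of $\log n$ in both resources. It is governed by an invariant that measures how accurately a network-wide average can be estimated from a small random strongly connected subnetwork. The lower bound covers all randomized event-triggered algorithms, allows messages of unlimited length, and accounts for the information carried by silence. The upper bound is attained by a multilevel gradient-tracking method with a shared random schedule. In this regime, therefore, no trigger rule improves on data-independent random scheduling by more than logarithmic factors in the worst case. We also construct two digraphs with identical distance distributions whose optimal transmission counts differ by a polynomial factor.

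***key words:*** *event-triggered communication, directed graph, stochastic gradient-tracking, nonconvex optimization, lower bound*

## 1. Introduction

In a wireless multiagent system every transmission consumes energy, and links often work in only one direction. Event-triggered optimization tries to save this energy by letting an agent speak only when it has something new to report. George and Gurram applied the idea to nonconvex learning [1]. Ishikawa, Hayashi, and Takai [2] combined it with the stochastic gradient-tracking method analyzed by Xin et al. [3]. They obtained a sublinear rate on digraphs with doubly stochastic weights and left more general topologies open. Zhai et al. analyzed event-triggered gossip on undirected graphs [4]. These works prove convergence rates and demonstrate the savings by experiments. They leave open how large the savings can be on a given network at a given speed of convergence.

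Most complexity results for networks concern time. Sun and Hong [5] and Lu and De Sa [6] bounded the number of rounds on worst-case graphs, and Liang et al. treated digraphs [7]. Tyurin and Richtárik [8] and Tyurin [9] obtained optimal running times under latency and bandwidth constraints. Total communication is counted for the token methods of Mao et al. [10] and Hendrikx [11]. For discrete problems on undirected graphs, Chattopadhyay and Rudra related it to Steiner trees and medians [12].

More is known when a server can contact any agent directly. Variance reduction needs about $\sqrt n$ contacts per descent step [13], [14], and general sampling laws and selection costs were studied in [15], [16]. Peng et al. recently proved that the factor $\sqrt n$ is necessary for queries to individually smooth finite sums [17]. To our knowledge, no matching bounds on transmissions are known for general directed networks.

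We give such bounds for every strongly connected digraph and every iteration budget. Let $\ell$ be the smoothness constant, $\Delta$ the initial gap, and $\nu^2$ the gradient variance. Put $T=\ell\Delta/\varepsilon^2$, and for $\tau\ge1$ put $\beta=\nu^2/(\tau\varepsilon^2)$. We define a graph invariant $\kappa=\kappa(\tau,\beta)$ and prove the following for $T\ge Cn$, when the agents know the graph and share a random seed.

- If $\kappa$ is finite, then $O(\tau T\log^3n)$ iterations and $O(\kappa T\log^2n)$ transmissions suffice (Theorem 1).
- In sufficiently high dimension, every event-triggered algorithm with at most $c\tau T/\log n$ iterations needs $\Omega(\kappa T/\log n)$ transmissions (Theorem 2).
- In sufficiently high dimension, every deterministic schedule needs $\Omega(nT)$ transmissions (Theorem 3).

The invariant is the cost of a randomized quadrature rule, and it cannot be read off from distance statistics. We give two digraphs with the same distance distributions, and with round-trip distances equal within a factor of two, whose noiseless invariants are $\Theta(n^{1/2})$ and $\Omega(n^{7/12})$ (Theorem 4).

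Several ingredients come from earlier work. The algorithm uses the nested differences of Zhou et al. [14] and normalized steps as in [13]. The hard function is a chain in the sense of Carmon et al. [18], with noise at its frontier as in Arjevani et al. [19]. Its closest predecessor is [17], where the average of hidden local vectors opens the next gate and the length of the chain is balanced against the cost of a stage. Causal graphs of queries appear in [20], and stages are assigned to distant agents in [6]. Our contribution is a duality argument that extracts the hardest correlations between agents from the graph, together with a proof that any successful communication pattern contains a cheap quadrature rule, even if it has no coordinator.

Section 2 introduces the model, the invariant, and the algorithm. Sections 3 and 4 prove the upper and lower bounds. Section 5 evaluates the invariant on examples, and Section 6 lists open questions.

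## 2. Multilevel Stochastic Gradient-Tracking Method

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\mathbf 1_X$ for the indicator vector of a set $X$. The letters $c$ and $C$ denote positive universal constants.

The agents $\mathcal V=\{1,\dots,n\}$, with $n\ge3$, seek a stationary point of

$$F(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\mathbb R^p.\tag{1}$$

Throughout, $J=\lceil\log_2n\rceil$, $w=\mathbf 1_{\mathcal V}/n$, and $T=\ell\Delta/\varepsilon^2$.

**Assumption 1:** Each $\nabla f_i$ is $\ell$-Lipschitz, and $F(0)-\inf F\le\Delta$.

**Assumption 2:** The digraph $\mathcal G$ on $\mathcal V$ is strongly connected. Its directed distance is denoted by $d(i,i')$.

**Assumption 3:** A query of agent $i$ at $x$ returns only a vector $g_i(x,\xi)$, where $\xi$ is a fresh independent sample. This vector has mean $\nabla f_i(x)$, and $\mathbb E\|g_i(x,\xi)-\nabla f_i(x)\|^2\le\nu^2$ with $\nu\ge0$.

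The agents know $\mathcal G,\ell,\Delta,\nu,\varepsilon$ and share a random seed. An algorithm runs for $K$ iterations. In each iteration, every agent makes one query and then either stays silent or makes one *transmission*. A transmission has arbitrary content and reaches all out-neighbors before the next iteration. At the end, agent $i$ outputs a point $\hat x^i$.

Every choice may be any measurable function of the seed and the agent's history. The history includes the times and senders of all messages received, so an agent can learn from silence. We call $(K,N)$ *achievable* if some algorithm, on every instance satisfying Assumptions 1–3, makes at most $N$ transmissions in expectation and ensures

$$\frac1n\sum_{i=1}^n\mathbb E\|\nabla F(\hat x^i)\|^2\le\varepsilon^2.\tag{2}$$

The method of [2] belongs to this class, with two of our iterations for each of its own. Its time-averaged criterion is (2) for a uniformly chosen iterate.

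We now define the invariant. Fix a root $o\in\mathcal V$. For $S\ni o$, let $P_r(S)$ be the set of agents $i$ for which the subgraph induced by $S$ contains paths from $o$ to $i$ and from $i$ to $o$, each of length at most $r$. These are the agents that $o$ can poll using only $S$.

Let $\mathcal K$ be the set of positive semidefinite $n\times n$ matrices with diagonal entries at most $1$, and put

$$\Phi(\Gamma,a,\mu)=(a-w)^{\mathsf T}\Gamma(a-w)+\mu\|a\|^2.$$

If $\Gamma$ is the Gram matrix of vectors $v_i$, the first term is the squared error of $\sum_ia_iv_i$ as an estimate of their average. The second term accounts for noise.

**Definition 1:** Let $\tau\ge1$, $\beta\ge0$, and $j\in\{0,1,\dots\}$. A *level-$j$ rule* is a random pair $(S,a)$, taking finitely many values, such that $o\in S$, the vector $a\in\mathbb R^n$ is supported on $P_{2^j\tau}(S)$, and

$$\max_{\Gamma\in\mathcal K}\ \mathbb E\,\Phi(\Gamma,a,8^{-j}\beta)\le4^{-j}.\tag{3}$$

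Its size is the largest value of $|S|$. Let $s_j$ be the least size of a level-$j$ rule, with $s_j=\infty$ if none exists. Define

$$\kappa_o(\tau,\beta)=\sup_{j\ge0}2^{-j}s_j,\qquad\kappa(\tau,\beta)=\min_{o\in\mathcal V}\kappa_o(\tau,\beta).\tag{4}$$

Informally, a rule with relative error $2^{-j}$ is needed once in $2^j$ descent steps, so $2^{-j}s_j$ is its cost per step. The parameter $\tau$ is the number of iterations allowed per step. In Sections 3 and 4 we set $\beta=\nu^2/(\tau\varepsilon^2)$. This is the speedup of $\tau T$ iterations over the $T\nu^2/\varepsilon^2$ iterations of sequential stochastic gradient descent.

Algorithm 1 uses an optimal root and rules of least size. In it, $\hat g_i(x;b)$ is the average of $b$ fresh stochastic gradients of agent $i$ at $x$.

> **Algorithm 1** Multilevel Stochastic Gradient-Tracking
>
> **Require:** $x_0=0$, $\eta=\varepsilon/(12J\ell)$, $b_0=\lceil864J\tau\rceil$, $R=2\lceil72JT\rceil$.
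>
> **For** $t=0,\dots,R-1$:
>
> 1. If $2^J$ divides $t$, the root collects $y_t=\frac1n\sum_i\hat g_i(x_t;b_0)$.
> 2. Otherwise, let $2^j$ be the largest power of two dividing $t$, and let $t'=t-2^j$. Draw a fresh level-$j$ rule $(S,a)$ from the seed. The root forms
> $$y_t=y_{t'}+\sum_ia_i\big(\hat g_i(x_t;2^jb_0)-\hat g_i(x_{t'};2^jb_0)\big).$$
> 3. Set $x_{t+1}=x_t-\eta y_t/\|y_t\|$, or $x_{t+1}=x_t$ if $y_t=0$.
>
> **Output:** The root picks $\hat t$ uniformly among the $R/2$ indices with the smallest $\|y_t\|$ and sends $x_{\hat t}$ to all agents.

In Step 2, the two points travel along a shortest-path out-tree inside $S$. The weighted sum is accumulated along a shortest-path in-tree inside $S$. Step 1 is carried out in the same way with $S=\mathcal V$. Each message contains at most two vectors, and the schedule depends only on the seed.

## 3. Convergence Analysis

We begin with elementary facts about the sizes $s_j$.

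**Lemma 1:** For every root, $s_0=1$ and $s_1\ge\max\{2,\beta/8\}$. The supremum in (4) is attained at some $j\in\{1,\dots,J\}$.

*Proof:* The pair $(\{o\},0)$ is a level-0 rule. If $a$ is always supported on $\{o\}$, then $\Gamma=\mathbf 1_X\mathbf 1_X^{\mathsf T}$ with $X=\mathcal V\setminus\{o\}$ gives $\Phi\ge(1-1/n)^2>1/4$. Hence $s_1\ge2$.

For a level-1 rule, the all-ones matrix gives $\mathbb E(\sum_ia_i-1)^2\le1/4$. Therefore $1/4\le\mathbb E(\sum_ia_i)^2\le s_1\mathbb E\|a\|^2$ for a rule of least size. Since (3) also gives $\beta\,\mathbb E\|a\|^2\le2$, we obtain $s_1\ge\beta/8$.

If $s_1=\infty$, the last claim is immediate. Otherwise $\beta\le8n$, so $(\mathcal V,w)$ is a level-$j$ rule for all $j\ge J+1\ge3$. For these $j$ we have $2^{-j}s_j<1=s_0\le s_1/2$. □

The following lemma shows that the tracker is accurate at every step.

**Lemma 2:** Under Assumptions 1–3, if $\kappa(\tau,\beta)<\infty$, then $e_t=y_t-\nabla F(x_t)$ satisfies $\mathbb E\|e_t\|^2\le(\varepsilon/6)^2$ for all $t$.

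*Proof:* In Step 2,

$$e_t=e_{t'}+\sum_i\Big(a_i-\frac1n\Big)\big(\nabla f_i(x_t)-\nabla f_i(x_{t'})\big)+\zeta_t,$$

where $\zeta_t$ is the gradient noise. Each gradient difference has norm at most $2^j\ell\eta$ and is independent of the fresh rule. By (3), the middle term has root-mean-square norm at most $\ell\eta$.

Inequality (3) also gives $\beta\,\mathbb E\|a\|^2\le2^j$. Using $\nu^2=\beta\tau\varepsilon^2$, we get

$$\mathbb E\|\zeta_t\|^2\le\frac{2\nu^2\,\mathbb E\|a\|^2}{2^jb_0}\le\frac{2\tau\varepsilon^2}{b_0}.$$

In Step 1 the error is pure noise, with variance at most $\nu^2/(nb_0)\le8\tau\varepsilon^2/b_0$ because $\beta\le8n$.

At most $J$ applications of $t\mapsto t'$ lead to a multiple of $2^J$. The noise terms along this chain are martingale differences, so their variances add. As $2J+8\le6J$,

$$(\mathbb E\|e_t\|^2)^{1/2}\le J\ell\eta+\varepsilon\sqrt{6J\tau/b_0}\le\varepsilon/6.\qquad\square$$

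We can now bound both resources.

**Theorem 1:** Let Assumptions 1–3 hold, and let $T\ge n$, $\tau\ge1$, and $\beta=\nu^2/(\tau\varepsilon^2)$. If $\kappa(\tau,\beta)<\infty$, then in every dimension Algorithm 1 satisfies (2) with

$$K\le CJ^3\tau T,\qquad N\le CJ^2\kappa(\tau,\beta)\,T.$$

*Proof:* Smoothness gives $F(x_{t+1})\le F(x_t)-\eta\|y_t\|+\eta\|e_t\|+\ell\eta^2/2$. Summing over $t$,

$$\bar y:=\frac1R\sum_t\|y_t\|\le\frac{\Delta}{\eta R}+\frac{\ell\eta}2+\frac1R\sum_t\|e_t\|.$$

By Lemma 2, $(\mathbb E\bar y^2)^{1/2}\le\varepsilon/12+\varepsilon/48+\varepsilon/6=13\varepsilon/48$. The choice of $\hat t$ ensures $\|y_{\hat t}\|\le2\bar y$ and $\mathbb E\|e_{\hat t}\|^2\le\frac2R\sum_t\mathbb E\|e_t\|^2$. Hence

$$(\mathbb E\|\nabla F(x_{\hat t})\|^2)^{1/2}\le\frac{13\varepsilon}{24}+\frac{\sqrt2\,\varepsilon}6<\varepsilon.$$

A step of level $j<J$ takes at most $2s_j\le2^{j+1}\kappa$ transmissions and $2^{j+1}(\tau+b_0)$ iterations. It occurs at most $R/2^j$ times. These steps therefore use at most $2JR\kappa$ transmissions and $2JR(\tau+b_0)$ iterations in total.

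Step 1 occurs at most $1+R/n$ times, each with at most $2n$ transmissions and $2n+b_0$ iterations. The output costs at most $n$ of each. The bounds follow from $R=O(JT)$, $b_0=O(J\tau)$, and $T\ge n$. □

Each tree edge is used once per poll, so the same bound holds if point-to-point messages are counted instead of broadcasts.

## 4. Lower Bound Analysis

For $P\subset\mathcal V$, let $e(\Gamma,P,\mu)$ be the minimum of $\Phi(\Gamma,a,\mu)$ over vectors $a$ supported on $P$. By Gaussian regression, this is the conditional variance of $w^{\mathsf T}v$ for $v\sim\mathcal N(0,\Gamma)$, given each $v_i$, $i\in P$, observed with independent Gaussian noise of variance $\mu$. It is nonincreasing in $P$ and nondecreasing in $\mu$.

We use Sion's theorem [21] in the following form. On a product of two convex sets, one of them compact, an infimum and a supremum can be exchanged if the function is convex and lower semicontinuous in the minimized variable and concave and upper semicontinuous in the other.

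The first lemma turns the absence of cheap rules into a covariance whose average is both small and hard to estimate.

**Lemma 3:** For every root $o$, there are $\delta\in[1/(2n),1/2]$ and $\Gamma_*\in\mathcal K$ such that $\delta^2<w^{\mathsf T}\Gamma_*w\le4\delta^2$ and

$$e\big(\Gamma_*,P_{\tau/\delta}(S),2\beta\delta^3\big)>\delta^2\quad\text{whenever }o\in S,\ |S|\le\frac{\kappa_o}{2\delta}.\tag{5}$$

The value $\kappa_o=\infty$ is allowed.

*Proof:* Take the smallest $j\in\{1,\dots,J\}$ attaining the supremum in (4). Put $\delta=2^{-j}$, $s=s_j=\kappa_o/\delta$, $\mu=\beta\delta^3$, and $P(S)=P_{\tau/\delta}(S)$. Then $s_{j-1}$ is finite and $1\le s_{j-1}\le s/2$. Let $\mathcal S=\{S\ni o:|S|<s\}$. We claim that some $\Gamma_0\in\mathcal K$ satisfies

$$e(\Gamma_0,P(S),\mu)>\delta^2\quad\text{for all }S\in\mathcal S.\tag{6}$$

Suppose not. As an infimum of affine functions, $e$ is concave and upper semicontinuous in $\Gamma$. Sion's theorem gives a probability vector $(p_S)$ on $\mathcal S$ with $\sum_Sp_S\,e(\Gamma,P(S),\mu)\le\delta^2$ for all $\Gamma\in\mathcal K$. A second application gives

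$$\inf_{(a_S)}\ \max_{\Gamma\in\mathcal K}\ \sum_Sp_S\,\Phi(\Gamma,a_S,\mu)\le\delta^2,$$

where $a_S$ is supported on $P(S)$. The infimum is attained, since $\Gamma=I$ makes the objective coercive in every $a_S$ with $p_S>0$. This yields a level-$j$ rule of size less than $s$, a contradiction. Thus (6) holds.

Apply a least-size rule of level $j-1$ to $\Gamma_0$. One of its realizations gives a set $S_0\ni o$ with $|S_0|\le s/2$ and

$$e(\Gamma_0,P(S_0),2\mu)\le e(\Gamma_0,P(S_0),8\mu)\le4\delta^2.$$

Let $\Gamma_*$ be the conditional covariance of $v\sim\mathcal N(0,\Gamma_0)$, given observations on $P(S_0)$ with noise variance $2\mu$. Then $\Gamma_*\in\mathcal K$ and $w^{\mathsf T}\Gamma_*w\le4\delta^2$.

If $o\in S$ and $|S|\le s/2$, then $S\cup S_0\in\mathcal S$, because the two sets share $o$. Two observations with noise variance $2\mu$ are equivalent to one with variance $\mu$. Therefore

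$$e(\Gamma_*,P(S),2\mu)\ge e(\Gamma_0,P(S\cup S_0),\mu)>\delta^2.$$

This is (5). Taking $S=\{o\}$ also shows that $w^{\mathsf T}\Gamma_*w>\delta^2$. □

An arbitrary algorithm need not have a root, so we must choose one. The next lemma does this by the ball-growing argument of Leighton and Rao [22]. For sets $A,B$, let $d(A,B)$ be the least distance from an agent of $A$ to an agent of $B$.

**Lemma 4:** Under Assumption 2, there are an agent $o$, an integer $\rho\ge1$, and sets $A,B,Y$, each with at least $n/24$ agents, such that $d(A,B)=\rho$ and $d(o,i),d(i,o)\le J\rho$ for all $i\in Y$.

*Proof:* Choose $A,B$ of size at least $n/24$ to maximize $\rho=d(A,B)$. Disjoint sets are admissible, so $\rho\ge1$. If some agent has an out-ball and an in-ball of radius $J\rho$ that both contain more than $2n/3$ agents, take it as $o$ and take their intersection as $Y$.

Otherwise, start with $Z=\mathcal V$ and repeat the following while $|Z|>5n/6$. Pick $z\in Z$ and a direction in which its ball of radius $J\rho$ has at most $2n/3$ agents. Let $Z_t$ be the intersection of $Z$ with the ball of radius $t\rho$ in that direction. Since $|Z_0|=1$ and $|Z_J|\le2^J$, some $t<J$ has $|Z_{t+1}|\le2|Z_t|$. Delete $Z_{t+1}$ from $Z$, and add $Z_t$ to $X_{\rm out}$ or $X_{\rm in}$ according to the direction.

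At termination $|Z|\ge n/6$, and at least $n/6$ agents have been deleted. So one of $X_{\rm out},X_{\rm in}$ has at least $n/24$ agents. The triangle inequality gives $d(X_{\rm out},Z)>\rho$ and $d(Z,X_{\rm in})>\rho$. This contradicts the maximality of $\rho$. □

We next build a random instance with $M$ stages. Let $0<\delta\le1/2$. Let $\Gamma_1,\dots,\Gamma_M$ be covariance matrices with diagonal entries at most $144$ and $\delta^2\le w^{\mathsf T}\Gamma_tw\le4\delta^2$. We will use $\Gamma_*$ and the matrices

$$\Gamma_X=(\delta n/|X|)^2\,\mathbf 1_X\mathbf 1_X^{\mathsf T},\qquad|X|\ge n/24.$$

Independently for each stage $t$, draw $v_1^{(t)},\dots,v_n^{(t)}\in\mathbb R^D$. The $D$ coordinates are independent, and each has law $\mathcal N(0,\Gamma_t/D)$ across the agents. Put $u^{(t)}=\frac1{\delta n}\sum_iv_i^{(t)}$.

Call the draw *regular* if $\|v_i^{(t)}\|\le24$ and $\|u^{(t)}\|\le4$ for all $i,t$. The Chernoff bounds

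$$\mathbb P(\chi_D^2\ge4D)\le e^{-D/4},\qquad\mathbb P(\chi_D^2\le D/4)\le e^{-D/4}\tag{7}$$

show that the draw is irregular with probability at most $(n+1)Me^{-D/4}$.

Fix a smooth nonincreasing function $\psi$ with $\psi=1$ on $(-\infty,1/4]$, $\psi=0$ on $[1/2,\infty)$, and $|\psi'|\le5$. Let $\phi(z)=\psi(\|z\|/40)z$. For $x=(x^{(1)},\dots,x^{(M)})\in\mathbb R^{MD}$, define the gates $\psi_0=1$ and $\psi_t(x)=\psi(\|x^{(t)}-u^{(t)}\|)$, and set

$$h_i(x)=\sum_{t=1}^M\Big[\frac\delta2\|x^{(t)}\|^2-\psi_{t-1}(x)\big(80\delta+\langle v_i^{(t)},\phi(x^{(t)})\rangle\big)\Big].\tag{8}$$

Let $\bar h$ be the average of the $h_i$.

The oracle has a parameter $\sigma\ge0$. It draws independent $\xi^{(1)},\dots,\xi^{(M)}\sim\mathcal N(0,I/D)$ and finds the largest $t\le M$ with $\psi_{t-1}(x)>0$. It returns the gradient of (8) with $v_i^{(t)}$ replaced by $v_i^{(t)}+\sigma\xi^{(t)}$ for this $t$ only, leaving the gates unchanged.

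**Lemma 5:** There are universal constants $c_1,c_2$ such that every regular draw has the following properties.

(a) Each $h_i$ is $c_1$-smooth, and $\bar h(0)-\inf\bar h\le160\delta M$.

(b) The oracle is unbiased and has variance at most $c_2\sigma^2$.

(c) If $\psi_M(x)<1$, then $\|\nabla\bar h(x)\|\ge\delta/4$.

*Proof:* The maps $\phi$ and $\psi_t$, and their first two derivatives, are bounded in operator norm independently of $D$. The Hessian of $h_i$ is block tridiagonal with bounded blocks, which proves smoothness. Since $\|\phi\|\le20$, we have $0\le80+\langle u^{(t)},\phi\rangle\le160$. Hence $\bar h(0)\le0$ and $\bar h\ge-160\delta M$.

The oracle error is $-\sigma\nabla[\psi_{t-1}\langle\xi^{(t)},\phi(x^{(t)})\rangle]$. It is linear in $\xi^{(t)}$ and has norm $O(\sigma\|\xi^{(t)}\|)$, which proves (b).

For (c), take the first $t$ with $\psi_t(x)<1$, and write $z=x^{(t)}$ and $u=u^{(t)}$. Then $\psi_{t-1}(x)=1$ and $\|z-u\|>1/4$. Block $t$ of $\nabla\bar h/\delta$ equals

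$$z-\phi'(z)^{\mathsf T}u+b\,(z-u),$$

where $b\ge0$, and $b=0$ if $\|z-u\|\ge1/2$. If $\|z\|\le10$, this vector is $(1+b)(z-u)$. If $\|z\|>10$, then $b=0$ and $\|\phi'(z)\|\le1+\|z\|/8$, so its norm is at least $\|z\|/2-4\ge1$. □

We now describe what an agent can know. A *node* is a pair $z=(i,k)$ with $1\le k\le K+1$. Let $x_z$ be the query of agent $i$ in iteration $k$, or its output if $k=K+1$.

A *pattern* is a set $\pi\subset\mathcal V\times\{1,\dots,K\}$ of transmissions. It generates a strict partial order by the relations $(i,k)\prec(i,k+1)$ and, when $(i,k)\in\pi$ and $i'$ is an out-neighbor of $i$, $(i,k)\prec(i',k+1)$.

Given $\pi$, define sets of nodes $Q_t$ as follows. The set $Q_0$ contains all nodes. For $t\ge1$ and a node $z$, take $v\sim\mathcal N(0,\Gamma_t)$. For each $(i,k)\in Q_{t-1}$ with $(i,k)\prec z$, observe $v_i$ with independent Gaussian noise of variance $\sigma^2$. Put $z\in Q_t$ if the conditional variance of $w^{\mathsf T}v$ is less than $\delta^2$.

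For a given $\pi$, these sets do not depend on the draw. They have three immediate properties.

- If $z\in Q_t$ and $z\prec z'$, then $z'\in Q_t$.
- Every node of $Q_t$ has a predecessor in $Q_{t-1}$. In particular, $Q_t\subset Q_{t-1}$.
- If $\Gamma_t=\Gamma_X$, then some such predecessor belongs to an agent of $X$.

The next lemma shows that an adaptive choice of transmission times cannot open a gate early.

**Lemma 6:** For every algorithm, the following holds with probability at least $1-2^{nK}n(K+1)Me^{-D/4}$. For the pattern that the algorithm produces, $\psi_t(x_z)=0$ whenever $z\notin Q_t$.

*Proof:* Fix a pattern $\pi$. Consider a modified run with the same draw, seed, and oracle samples, and with two changes. First, agents transmit exactly according to $\pi$, using the algorithm's message maps, extended arbitrarily where necessary. Second, the oracle at node $z$ treats $\psi_t$ as identically zero for every $t$ with $z\notin Q_t$.

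Let $z\notin Q_t$. Then no predecessor $z'$ of $z$ lies in $Q_t$. If $z'\notin Q_{t-1}$, its answer does not involve stage $t$. If $z'=(i,k)\in Q_{t-1}$, its answer involves stage $t$ only through $v_i^{(t)}+\sigma\xi_{z'}^{(t)}$. Here we use that a vanishing gate also has vanishing gradient.

Since $\pi$ is fixed, $x_z$ is a function of these observations, the seed, and the variables of the other stages. Conditionally on all of them, $u^{(t)}$ is Gaussian with covariance $bI/D$, where $b\ge1$ by the definition of $Q_t$. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure [23]. So (7) gives

$$\mathbb P(\psi_t(x_z)>0)\le\mathbb P(\chi_D^2\le D/4)\le e^{-D/4}.$$

Take a union bound over $\pi$, $z$, and $t$. Outside the exceptional event, the second change never alters an answer, for any $\pi$. By induction on $k$, the actual run then coincides with the modified run for its own pattern. □

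It remains to count transmissions. Take $o,\rho,A,B,Y$ from Lemma 4, and take $\delta,\Gamma_*$ from Lemma 3 for this root. Let $M=5m$, and let the stage covariances repeat the sequence

$$\Gamma_Y,\ \Gamma_A,\ \Gamma_B,\ \Gamma_*,\ \Gamma_Y.\tag{9}$$

The stages $A$ and $B$ force information to travel along long walks. These walks will pay for connecting the algorithm's activity to the root.

**Lemma 7:** Put $L=2K/m$, and suppose that $3JL\le\tau/\delta$ and $\sigma^2/L\ge2\beta\delta^3$. Then every pattern with $Q_M\ne\emptyset$ satisfies

$$|\pi|\ge\frac{m\kappa_o}{24J\delta}.$$

*Proof:* Let $k_t$ be the earliest time of a node in $Q_t$, so that $1=k_0<\dots<k_M\le K+1$. The $m$ windows $\{k_t,\dots,k_{t+5}-1\}$, for $t=0,5,\dots,M-5$, are disjoint. At least $m/2$ of them contain at most $L$ iterations. Fix such a window, and let $N_0$ be its number of transmissions.

An earliest node of $Q_{t+5}$ has a predecessor $z_*\in Q_{t+4}$ whose agent $i_*$ lies in $Y$. Let $O=\{z\in Q_{t+3}:z\prec z_*\}$, which is nonempty, and let $P$ be its set of agents. For each $z\in O$ there is a chain

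$$z_Y\prec z_A\prec z_B\prec z\prec z_*,$$

where $z_Y\in Q_t$, $z_A\in Q_{t+1}$, and $z_B\in Q_{t+2}$ belong to agents of $Y$, $A$, and $B$, respectively. All these nodes lie in the window.

Let $U$ consist of $i_*$ and the agents that transmit in the window. For each $i\in P$, such a chain gives a walk $W_i$ inside $U$ that starts in $Y$, visits $A$ and then $B$, and ends at $i$. It also gives a walk inside $U$ from $i$ to $i_*$. Both have length at most $L$. Since $d(A,B)=\rho$, the walk $W_i$ has more than $\rho$ distinct vertices. Consequently $\rho\le L$, $\rho<|U|$, and $N_0\ge|U|-1\ge|U|/2$.

Choose a maximal family of pairwise vertex-disjoint walks among the $W_i$. It has at most $|U|/\rho$ members. Form $S$ by adding to $U$ a shortest path from $o$ to the start of each chosen walk, and a shortest path from $i_*$ to $o$. Each path adds at most $J\rho$ agents, so

$$|S|\le|U|+J|U|+J\rho\le3J|U|\le6JN_0.\tag{10}$$

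Every $W_i$ meets a chosen walk. We can thus go from $o$ to the start of that walk, follow it to the meeting point, and continue along $W_i$ to $i$. This route lies in $S$ and has length at most $J\rho+2L\le3JL$. The route back through $i_*$ has length at most $L+J\rho\le3JL$. Hence $P\subset P_{\tau/\delta}(S)$.

Each agent contributes at most $L$ nodes to $O$. Since $z_*\in Q_{t+4}$,

$$\delta^2>e(\Gamma_*,P,\sigma^2/L)\ge e\big(\Gamma_*,P_{\tau/\delta}(S),2\beta\delta^3\big).$$

By (5), $|S|>\kappa_o/(2\delta)$. Then (10) gives $N_0>\kappa_o/(12J\delta)$. Summing over the short windows completes the proof. □

Combining the lemmas gives the main result.

**Theorem 2:** Let $\mathcal G$ be any strongly connected digraph on $n\ge3$ agents. Let $\nu\ge0$, $\tau\ge1$, $\beta=\nu^2/(\tau\varepsilon^2)$, $T\ge Cn$, and $p\ge CT(nK+\log T)$. If $(K,N)$ is achievable and $K\le c\tau T/J$, then $\kappa(\tau,\beta)$ is finite and

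$$N\ge\frac{c\,\kappa(\tau,\beta)\,T}{J}.$$

*Proof:* Use the stages (9). Put $c_3=1/(51200c_1)$ and

$$m=\lfloor c_3\delta T\rfloor,\qquad\sigma^2=\frac{\nu^2\delta^2}{64c_2\varepsilon^2},\qquad\lambda=\frac{8c_1\varepsilon}{\ell\delta}.$$

Since $\delta\ge1/(2n)$ and $T\ge Cn$, we have $m\ge c_3\delta T/2$. Define $f_i(x)=(\ell\lambda^2/c_1)h_i(x/\lambda)$ and scale the oracle accordingly. Gradients are multiplied by $8\varepsilon/\delta$.

By Lemma 5, every regular draw satisfies Assumptions 1 and 3. Moreover, $\|\nabla F(x)\|\ge2\varepsilon$ unless $\psi_M(x/\lambda)=1$. The rescaling is deterministic, so Lemma 6 still applies.

We have $L=2K/m\le4c\tau/(c_3J\delta)$ and $\sigma^2=\beta\tau\delta^2/(64c_2)$. Both hypotheses of Lemma 7 therefore hold when $c$ is small enough.

Choose $D=O(nK+\log T)$ so that an irregular draw and the exceptional event of Lemma 6 have total probability at most $1/4$. Then $MD\le p$, and we let the functions ignore any remaining coordinates.

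On each regular instance, (2) implies that all outputs have gradient norm at least $2\varepsilon$ with probability at most $1/4$. Thus, with probability at least $1/2$, the draw is regular, the conclusion of Lemma 6 holds, and some output has $\psi_M=1$. On this event $Q_M\ne\emptyset$. Lemma 7 shows that $\kappa_o$ is finite, and averaging over regular instances gives

$$N\ge\frac12\cdot\frac{m\kappa_o}{24J\delta}\ge\frac{c_3\kappa_oT}{96J}\ge\frac{c_3\kappa T}{96J}.\qquad\square$$

The two theorems limit what any trigger rule can add to random scheduling.

**Corollary 1:** Let $\mathcal G$, $T$, and $p$ be as in Theorem 2. If some event-triggered algorithm achieves $(K,N)$, then Algorithm 1 achieves $\big(CJ^4(K+T),\,CJ^3N\big)$.

*Proof:* Take $\tau=\max\{1,JK/(cT)\}$. Theorem 2 gives $\kappa\le JN/(cT)$. Now apply Theorem 1. □

Deterministic schedules, by contrast, gain nothing from a favorable graph.

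**Theorem 3:** Let $\mathcal G$, $T$, and $p$ be as in Theorem 2, with no restriction on $K$. If an algorithm achieves $(K,N)$ with a fixed, nonrandom pattern, then $N\ge cnT$, even for $\nu=0$.

*Proof:* Cut $\{1,\dots,K\}$ into consecutive windows, closing each as soon as it contains at least $n/3$ transmissions. There are $W\le1+3N/n$ windows. In window $b$, more than $2n/3$ agents are silent before its last iteration. Split them into disjoint sets $A_b,B_b$ of size at least $n/24$.

Take $\delta=1/2$, $\sigma=0$, and $M=5m$, with $m$ and the scaling as in Theorem 2. Suppose $2W\le M$. Give stages $2b-1$ and $2b$ the covariances $\Gamma_{A_b}$ and $\Gamma_{B_b}$, and give any remaining stages $\Gamma_{\mathcal V}$.

Let window $b$ be $\{k,\dots,k'\}$, and suppose that $Q_{2b-2}$ has no node before time $k$. This is true for $b=1$. Since $A_b$ is silent during $k,\dots,k'-1$, every node of $Q_{2b-1}$ up to time $k'$ belongs to an agent of $A_b$. None belongs to $B_b$, so $Q_{2b}$ has no node up to time $k'+1$.

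By induction, $Q_M=\emptyset$. But the argument of Theorem 2, which uses only Lemmas 5 and 6 for this conclusion, shows that $Q_M\ne\emptyset$. Hence $2W>M$, and $N\ge\frac n3(\frac M2-1)\ge cnT$. □

## 5. Network Examples

We first give estimates in terms of the directed diameter $d_{\mathcal G}$.

**Proposition 1:** Under Assumption 2, the following hold.

(a) $\kappa(\tau,\beta)\ge\max\{\sqrt n/6,\ \beta/16\}$.

(b) If $\tau\ge d_{\mathcal G}$ and $\beta\le n$, then $\kappa(\tau,\beta)\le\min\{n,\ \sqrt{6nd_{\mathcal G}}+\beta d_{\mathcal G}\}$.

(c) On the directed ring, $\kappa(\tau,\beta)\ge n/2$.

*Proof:* (a) Choose $j$ with $1/(4\sqrt n)<2^{-j}\le1/(2\sqrt n)$. Taking $\Gamma=I$ in (3) gives $(n-s_j)/n^2\le1/(4n)$, so $s_j\ge3n/4$. The second bound follows from Lemma 1.

(b) Let $\delta=2^{-j}\le1/2$. The pair $(\mathcal V,w)$ is a level-$j$ rule. Another rule draws $b=\lceil2/\delta^2+2\beta\delta\rceil$ independent uniform agents, gives each draw weight $1/b$, and joins each to the root by shortest paths in both directions. It satisfies

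$$\mathbb E\Phi\le\frac1b+\beta\delta^3\Big(\frac1b+\frac1n\Big)\le\delta^2$$

and has size at most $2bd_{\mathcal G}$. Hence $\delta s_j\le\min\{\delta n,\ 6d_{\mathcal G}/\delta+\beta d_{\mathcal G}\}$, which implies the claim.

(c) On the ring, $P_r(S)=\{o\}$ unless $S=\mathcal V$. The proof of Lemma 1 then gives $s_1\ge n$. □

For graphs of polylogarithmic diameter, such as de Bruijn graphs, the invariant is thus $\sqrt n+\beta$ up to logarithms in the range covered by (b). Speedups up to $\sqrt n$ are then compatible with a saving of about $\sqrt n$ over every deterministic schedule.

Linear speedup removes almost all of this saving. Suppose that $\nu^2\ge n\varepsilon^2$, that $K=O(T\nu^2/(n\varepsilon^2))$, and that $T$ and $p$ are as in Theorem 2. Then that theorem and (a) give $N=\Omega(nT/\log^2n)$ on every graph.

The next result shows that distance statistics do not determine the invariant.

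**Theorem 4:** For infinitely many $n$, there are strongly connected digraphs $\mathcal G_1,\mathcal G_2$ on the same $n$ agents with the following properties.

(a) For each agent, the number of agents at each distance from it, and at each distance to it, is the same in both graphs.

(b) For some $r$, all round-trip distances between distinct agents in both graphs lie in $[r,2r]$.

(c) For $\tau\ge n$, we have $\kappa(\tau,0)=\Theta(n^{1/2})$ on $\mathcal G_1$ and $\kappa(\tau,0)=\Omega(n^{7/12})$ on $\mathcal G_2$.

*Proof:* Let $q\ge5$ be prime. Both graphs have a hub and $q^2$ *heads* indexed by $\mathbb F_q^2$. Each head points to $q^4$ *leaves* of its own, and every leaf points to the hub. For each $(\alpha,b)\in\mathbb F_q^2$, a directed path of $q^3$ *relays* leaves the hub.

In $\mathcal G_1$, the last relay of path $(\alpha,b)$ points to the heads $(z,\alpha z+b)$, $z\in\mathbb F_q$. In $\mathcal G_2$, it points to the heads $(z,b)$, $z\in\mathbb F_q$. Thus $n=q^6+q^5+q^2+1\le2q^6$.

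Every cycle passes through the hub and has length $r=q^3+3$, and every agent lies on a cycle. This proves (b). Arrange the agents in layers by distance from the hub. A distance is determined by the two layers and by whether a path avoiding the hub exists. In both graphs each relay path feeds $q$ heads, and each head is fed by $q$ relay paths. This proves (a).

For $\mathcal G_1$, take the hub as the root. It suffices to find, for each $\delta\in(0,1]$, an estimator with root-mean-square error $O(\delta)$ that is supported on a union of cycles with $O(q^3/\delta)$ agents. For $\delta<q^{-3}$, use all agents. Otherwise, ignore the hub and the heads, whose total weight is $O(q^{-4})$, and estimate the contributions of the relays and the leaves separately.

The relays have total weight at most $1/q$.

- If $\delta\ge1/q$, ignore them.
- If $q^{-2}\le\delta<1/q$, use the unbiased estimator from $\lceil(q\delta)^{-2}\rceil$ independent uniform paths. Its error is at most $\delta$, and its size is $O(q/\delta^2)=O(q^3/\delta)$.
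- If $\delta<q^{-2}$, use all paths, with size $O(q^5)=O(q^3/\delta)$.

For the leaves there are two cases.

- If $\delta\ge1/q$, draw $(\alpha,b)$ uniformly, and draw one uniform leaf below each head $(z,\alpha z+b)$. The values $\alpha z+b$ are uniform and pairwise independent, as in two-point sampling [24]. The sample mean is therefore unbiased for the mean over all leaves and has variance at most $1/q$. Averaging $\lceil1/(q\delta^2)\rceil$ copies gives error at most $\delta$ and size $O(q^3+q^2/\delta^2)=O(q^3/\delta)$.
- If $q^{-3}\le\delta<1/q$, use the $q$ paths with $\alpha=0$, which reach all heads. Draw $\lceil\delta^{-2}\rceil$ independent uniform leaves. The error is at most $\delta$, and the size is $O(q^4+\delta^{-2})=O(q^3/\delta)$.

Hence $\kappa=O(q^3)$ on $\mathcal G_1$, which matches Proposition 1(a).

For $\mathcal G_2$, take any root. Let $X_b$ be the set of leaves below the heads $(z,b)$, $z\in\mathbb F_q$. Its weight is at least $1/(2q)$. If a leaf of $X_b$ other than the root can be polled, then $S$ contains an entire path $(\alpha,b)$. So a rule of size at most $q^4/4$ meets at most $1+q/4\le q/2$ of these sets with its support.

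For $\Gamma=\sum_b\mathbf 1_{X_b}\mathbf 1_{X_b}^{\mathsf T}\in\mathcal K$, such a rule has $\Phi\ge1/(8q)$. Choosing $j$ with $1/(8\sqrt q)<2^{-j}\le1/(4\sqrt q)$ gives $s_j>q^4/4$. Thus $\kappa\ge q^{7/2}/32=\Omega(n^{7/12})$. □

Finally, on a digraph the cost of speedup need not be additive. Let a hub have $q$ outgoing and $q$ incoming paths, each with $q$ relays. Add a set $X$ of $q^2$ agents, one joining the end of each outgoing path to the start of each incoming path. Then $n=3q^2+1$ and $d_{\mathcal G}=O(\sqrt n)$. For $\tau\ge n$, Proposition 1(b) gives $\kappa(\tau,1)=O(n^{3/4})$.

Now let $\beta>512$, and consider a level-3 rule with any root. Since $X$ has weight at least $1/4$, the matrix $\mathbf 1_X\mathbf 1_X^{\mathsf T}$ gives $\mathbb E(\sum_{i\in X}a_i)^2\ge1/64$. We also have $\mathbb E\|a\|^2\le8/\beta$. Some realization therefore polls at least $\beta/512$ agents of $X$.

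Each of these agents needs both of its paths in $S$, so $(|S|/q)^2\ge\beta/512$. Hence $\kappa(\tau,\beta)=\Omega(\sqrt{n\beta})$. At $\beta=n^{3/4}$ this is $\Omega(n^{7/8})$, although $\kappa(\tau,1)+\beta=O(n^{3/4})$.

## 6. Conclusion

For high accuracy and high dimension, we characterized the trade-off between iterations and transmissions on every known, strongly connected digraph, up to powers of $\log n$ in both resources. The cost of optimization is that of randomized quadrature on strongly connected subnetworks. Random schedules attain it, deterministic schedules can miss it by a factor of about $\sqrt n$, and event triggers cannot improve on it by more than logarithmic factors in the worst case.

These results do not exclude larger gains from triggering on particular instances. The optimal rules are defined by a minimax problem, and we have not shown that they can be computed efficiently on general digraphs. Removing the logarithmic gaps and treating unknown or time-varying graphs also remain open.
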